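# Bell Measurement Approach to the Span Program Characterization of Linear Quantum Secret Sharing and Symmetric Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi and Song characterized the security of linear (stabilizer-based) quantum secret sharing (SS) and symmetric private information retrieval (SPIR) by multi-target monotone span programs (MMSPs). This paper gives a short, self-contained proof for every finite field and every access structure. The state shared in these protocols is a uniform superposition of Bell states. Hence one Bell measurement per share outputs exactly the shares of the corresponding classical protocol, and the quantum shares can be prepared again from the classical ones. This settles all settings with classical messages at once. For quantum secrets, the same measurement performs teleportation. As in the original result, the MMSP condition requires at least two files and the standard query for SPIR, and a message matrix representing the logical operators for quantum secrets. We also construct the threshold MMSPs of Hayashi and Song over every field with more elements than there are players.

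## I. Introduction

Secret sharing (SS) [2] and symmetric private information retrieval (SPIR) [3] both protect information by distributing it. In SS, qualified sets of players can recover a dealer's secret, while forbidden sets learn nothing. In SPIR, a user obtains one file, and nothing else, from a qualified set of servers, while forbidden sets do not learn which file was requested. Classical linear protocols for both tasks are described by multi-target monotone span programs (MMSPs) [4].

Hayashi and Song [1] extended this description to quantum shares. They treated classical messages (the CQ setting), quantum secrets (QQ), and classical messages with partial or full entanglement assistance (EA and FEA). Their main result says that a linear protocol on $n$ qudits is secure exactly when a classical protocol on $2n$ symbols is secure, where player $j$ holds symbols $j$ and $n+j$. Its central case is [1, Theorem 6], and its other forms are [1, Theorems 1, 3, 5, 8, 9 and Corollary 7].

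Their proof begins with the FEA setting, in which the encoded states are Bell states. To reach the EA setting, it extends the stabilizer by auxiliary symplectic vectors, decomposes a dephased maximally entangled state, introduces an intermediate protocol, and converts decoders between the protocols. The QQ setting takes two further lemmas, on dense coding and on mutual information.

Parts of the result have other proofs. Matsumoto [5], [6] had earlier determined the access structures of stabilizer CQSS protocols. He measures the stabilizers supported on a set of players, uses the duality between shortened and punctured codes, and then extends from prime fields to general fields. Quantum secrets have been analyzed through the logical operators available to a set of players [7], [8]. The recent account [9] uses the Knill–Laflamme conditions and the cleaning lemma. In prime dimension, [10, Supplementary Note 10] relates stabilizer schemes to classical linear schemes through their entropy functions. On the retrieval side, [11] describes stabilizer protocols as classical linear maps, and [12] treats unresponsive servers.

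This paper proves all forms of the theorem from one observation: *the Bell measurement that decodes the FEA protocol works unchanged for every stabilizer, and its outcome is the classical share vector itself.* Thus we never have to find out which stabilizers or logical operators a set of players can measure. The proof needs no shortening–puncturing duality, symplectic basis, intermediate protocol, error-correction criterion, or entropy.

The tools are known. The case of a trivial stabilizer is [1, Lemma 4]. That Bell measurements on stabilizer states sample a coset of the stabilizer is the basis of Montanaro's learning algorithm [13]. Our decoder for quantum secrets is Knill's error correction by teleportation [14], and [1] also decodes by a form of teleportation. The contribution here is to use these tools as an exact two-way simulation between the quantum and classical protocols.

Sections II and III give the notation and the protocols, and Section IV treats the classical case. Section V states the theorem. Sections VI, VII, and VIII prove it for classical secrets, quantum secrets, and SPIR, respectively. Section IX concludes, and the Appendix constructs threshold MMSPs.

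## II. Preliminaries

### A. Vector spaces and access structures

Let $q$ be a power of a prime $p$. We equip $V:=\mathbb F_q^{2n}$ with the symplectic form
$$[(a,b),(a',b')]:=a\cdot b'-a'\cdot b .$$
A subspace $N$ is *isotropic* if $N\subset N^\perp$.

An *access structure* $(\mathfrak A,\mathfrak B)$ consists of two disjoint families of subsets of $[n]:=\{1,\dots,n\}$, the first increasing and the second decreasing. The *symplectification* of $A\subset[n]$ is $\bar A:=\{j,n+j\mid j\in A\}$. Applying it to each member gives $\bar{\mathfrak A}$ and $\bar{\mathfrak B}$. We write $P_A$ for the projection of $V$ onto the coordinates in $\bar A$.

### B. Weyl operators and Bell measurement

Let $\mathcal D=\bigotimes_{j=1}^n\mathcal D_j$ and $\mathcal E=\bigotimes_{j=1}^n\mathcal E_j$, where each factor is $\mathbb C^q$. Their parts indexed by $A$ are $\mathcal D[A]$ and $\mathcal E[A]$. With $\omega:=e^{2\pi i/p}$ and the field trace $\operatorname{tr}:\mathbb F_q\to\mathbb F_p$, define on $\mathcal D$
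$$W(a,b)|s\rangle:=\omega^{\operatorname{tr}(b\cdot s)}|s+a\rangle\qquad(s\in\mathbb F_q^n).$$
The unitary $W(v)$ is a tensor product whose $j$-th factor depends only on $(v_j,v_{n+j})$. It is traceless for $v\ne0$. Writing $\doteq$ for equality up to a phase, we have
$$W(v)W(w)\doteq W(v+w),\qquad W(w)W(v)=\omega^{\operatorname{tr}[v,w]}\,W(v)W(w).\tag{1}$$

Let $|\Phi\rangle:=q^{-n/2}\sum_s|s\rangle|s\rangle$. The vectors
$$|\beta_w\rangle:=(W(w)\otimes I)|\Phi\rangle\qquad(w\in V)$$
form the orthonormal *Bell basis* of $\mathcal D\otimes\mathcal E$. It is the product of the Bell bases of the pairs $\mathcal D_j\otimes\mathcal E_j$. The *Bell measurement on $A$* measures only the pairs with $j\in A$. Its outcome is distributed as $P_Aw$, where $w$ is the outcome of measuring all pairs.

### C. Stabilizer codes

Throughout the paper, $G=(G^{(1)},G^{(2)})$ and $F$ are matrices over $\mathbb F_q$ with $2n$ rows, $F$ has $x$ columns, and
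$$N:=\operatorname{Im}G^{(1)}\ \text{ is isotropic.}$$
The vector $U=(U_1,U_2)$ is uniformly random, with $GU=G^{(1)}U_1+G^{(2)}U_2$.

By (1), the operators $W(g)$ with $g\in N$ commute. Fix a common eigenspace $\mathcal C\subset\mathcal D$, with eigenvalues $\lambda(g)$, and put $S(g):=\lambda(g)^{-1}W(g)$. The operators $S(g)S(g')$ and $S(g+g')$ agree up to a phase and both fix $\mathcal C$ pointwise, so they are equal. Thus $S$ is a representation of $N$, and its average is the projection onto $\mathcal C$:
$$\Pi=\frac1{|N|}\sum_{g\in N}S(g),\qquad \dim\mathcal C=\operatorname{Tr}\Pi=\frac{q^n}{|N|}.\tag{2}$$

For an orthonormal basis $\{|c_i\rangle\}$ of $\mathcal C$, the maximally entangled state of the code is
$$|\Psi\rangle:=\frac1{\sqrt{\dim\mathcal C}}\sum_i|c_i\rangle|\overline{c_i}\rangle=\sqrt{|N|}\,(\Pi\otimes I)|\Phi\rangle,\tag{3}$$
where the bar denotes complex conjugation. We write $\Psi_v$ for the density matrix of $(W(v)\otimes I)|\Psi\rangle$.

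## III. Models

### A. Linear SS protocols

All quantum protocols of [1] with classical messages use the following procedure.

> **Protocol 1: Linear encoding of $v\in V$**
>
> **STEP 1 (Preparation).** The system $\mathcal D\otimes\mathcal E$ is in the state $|\Psi\rangle$, and the user holds $\mathcal E$.
>
> **STEP 2 (Encoding).** The unitary $W(v+G^{(2)}U_2)$ is applied to $\mathcal D$. The $j$-th share is $\mathcal D_j$.
>
> **STEP 3 (Decoding).** The user collects $\mathcal D[A]$ and measures $\mathcal D[A]\otimes\mathcal E$.

The *quantum view* of $A$ and its counterpart, the *classical view*, are
$$\rho_A(v):=\mathbb E\,\operatorname{Tr}_{\mathcal D[A^c]}\Psi_{v+G^{(2)}U_2},\qquad Z_A(v):=P_A(v+GU).\tag{4}$$

The linear **EASS** protocol encodes a secret $m\in\mathbb F_q^x$ by Protocol 1 with $v=Fm$. It is *$(\mathfrak A,\mathfrak B)$-secure* if the following hold.

- **Correctness:** For each $A\in\mathfrak A$, some decoder recovers every $m$ from $\rho_A(Fm)$ with certainty.
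- **Secrecy:** For each $B\in\mathfrak B$, the state $\rho_B(Fm)$ is the same for all $m$.

The linear classical SS (**CSS**) protocol has the $2n$ shares $Fm+GU$. Its $(\bar{\mathfrak A},\bar{\mathfrak B})$-security is defined by the same two conditions, with the distribution of the classical view in place of the quantum view.

The **FEASS** protocol is the EASS protocol with $(G^{(1)},G^{(2)})$ replaced by $(\emptyset,G)$, so that $|\Psi\rangle=|\Phi\rangle$. The **CQSS** protocol is defined when $\dim N=n$. Then $\mathcal C$ is spanned by one state $|c_1\rangle$, and the protocol starts from this state and omits $\mathcal E$.

The **QQSS** protocol is defined when
$$\text{the columns of $F$ form a basis of a complement of $N$ in $N^\perp$.}\tag{Q}$$
Its secret is a state $\rho$ on $\mathcal C$, and the players in $A$ receive
$$\Lambda_A(\rho):=\mathbb E\,\operatorname{Tr}_{\mathcal D[A^c]}W(G^{(2)}U_2)\,\rho\,W(G^{(2)}U_2)^\dagger .$$
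Correctness means that for each $A\in\mathfrak A$, some quantum channel maps $\Lambda_A(\rho)$ to $\rho$ for all $\rho$. Secrecy means that for each $B\in\mathfrak B$, the state $\Lambda_B(\rho)$ is the same for all $\rho$.

### B. Linear SPIR protocols

Every server stores $f$ files $\vec m=(m_1,\dots,m_f)\in(\mathbb F_q^x)^f$. To request file $k$, the user draws a random $2n\times fx$ matrix $Q^{(k)}$, independent of $\vec m$ and $U$, and sends rows $j$ and $n+j$ to server $j$.

In the linear **EASPIR** protocol, the servers share $U_2$ and carry out Protocol 1 with $v=Q^{(k)}\vec m$, each applying its own tensor factor. The protocol is $(\mathfrak A,\mathfrak B)$-secure if the following hold, where $Q$ ranges over the possible values of $Q^{(k)}$.

- **Correctness:** For all $k$, $Q$, and $A\in\mathfrak A$, some decoder recovers $m_k$ from $\rho_A(Q\vec m)$ for every $\vec m$.
- **Server secrecy:** For all $k$ and $Q$, the state $\rho_{[n]}(Q\vec m)$ depends on $\vec m$ only through $m_k$.
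- **User secrecy:** For each $B\in\mathfrak B$, the distribution of $P_BQ^{(k)}$ is the same for all $k$.

The **CSPIR**, **FEASPIR**, and **CQSPIR** protocols arise by the same modifications as for SS. The *standard query* is
$$Q^{(k)}=FJ_k+GR,\tag{5}$$
where $J_k\vec m=m_k$ and $R$ is a uniformly random matrix.

**Remark 1.** These are the protocols of [1], with the following conventions made explicit.

1. We read "self-column-orthogonal" as isotropy of $N$, which the existence of the code requires. Any common eigenspace is allowed.
2. In [1], the state (3) is written without the bar. The two versions differ by a unitary on $\mathcal E$, which affects no security condition.
3. Condition (Q) is the size and orthogonality hypothesis of [1, Theorem 3], together with the independence of the columns of $(G^{(1)},F)$; see [1, Section V-A and Remark 4]. Independence cannot be dropped, since $\Lambda_A$ does not involve $F$.
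4. The MMSP characterization of SPIR presupposes $f\ge2$, since user secrecy is vacuous for one file.

## IV. Classical linear protocols

For $A\subset[n]$, define the subspace
$$K_A:=\{m\in\mathbb F_q^x\mid P_AFm\in\operatorname{Im}P_AG\}.$$

**Definition 1** ([1], [4]). The matrix $(G,F)$ is an *$(\bar{\mathfrak A},\bar{\mathfrak B})$-MMSP* if the following hold.

- **Acceptance:** $K_A=0$ for all $A\in\mathfrak A$. That is, the columns of $P_AF$ are independent modulo $\operatorname{Im}P_AG$.
- **Rejection:** $K_B=\mathbb F_q^x$ for all $B\in\mathfrak B$. That is, the columns of $P_BF$ lie in $\operatorname{Im}P_BG$.

The next result is from [4]. We include its proof for completeness.

**Proposition 1.** *The linear CSS protocol is $(\bar{\mathfrak A},\bar{\mathfrak B})$-secure if and only if $(G,F)$ is an $(\bar{\mathfrak A},\bar{\mathfrak B})$-MMSP. For $f\ge2$, the same holds for the linear CSPIR protocol with the standard query.*

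*Proof.* The view $Z_A(v)$ is uniform on the coset $P_Av+\operatorname{Im}P_AG$. Hence $Z_A(Fm)$ and $Z_A(Fm')$ have the same distribution if $m-m'\in K_A$, and have disjoint supports otherwise. This proves the first claim.

For the query (5), we have $Q\vec m\in Fm_k+\operatorname{Im}G$, so $Z_A(Q\vec m)$ is distributed as $Z_A(Fm_k)$. Thus server secrecy always holds, and correctness is equivalent to acceptance. The matrix $P_BQ^{(k)}$ is the sum of $P_BFJ_k$ and a uniform matrix with columns in $\operatorname{Im}P_BG$. Its distributions for $k\ne k'$ agree exactly when all columns of $P_BF(J_k-J_{k'})$ lie in $\operatorname{Im}P_BG$. This is rejection. ∎

## V. Characterization of linear quantum protocols

**Theorem 1** (Hayashi–Song [1]). *Let $q$ be any prime power, let $N=\operatorname{Im}G^{(1)}$ be isotropic, and let $(\mathfrak A,\mathfrak B)$ be any access structure. The following are equivalent.*

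- **(A1)** *$(G,F)$ is an $(\bar{\mathfrak A},\bar{\mathfrak B})$-MMSP.*
- **(A2)** *The linear CSS protocol is $(\bar{\mathfrak A},\bar{\mathfrak B})$-secure.*
- **(A3)** *The linear EASS protocol is $(\mathfrak A,\mathfrak B)$-secure.*
- **(A4)** *The linear FEASS protocol is $(\mathfrak A,\mathfrak B)$-secure.*
- **(A5)** *(When $\dim N=n$.) The linear CQSS protocol is $(\mathfrak A,\mathfrak B)$-secure.*
- **(A6)** *(When (Q) holds.) The linear QQSS protocol is $(\mathfrak A,\mathfrak B)$-secure.*

*For arbitrary queries $Q^{(1)},\dots,Q^{(f)}$, the following are equivalent.*

- **(B1)** *The linear CSPIR protocol is $(\bar{\mathfrak A},\bar{\mathfrak B})$-secure.*
- **(B2)** *The linear EASPIR protocol is $(\mathfrak A,\mathfrak B)$-secure.*
- **(B3)** *The linear FEASPIR protocol is $(\mathfrak A,\mathfrak B)$-secure.*
- **(B4)** *(When $\dim N=n$.) The linear CQSPIR protocol is $(\mathfrak A,\mathfrak B)$-secure.*

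*For the standard query with $f\ge2$, these are also equivalent to (A1).*

## VI. Proof of Theorem 1 for classical secrets

### A. Conversion between quantum and classical views

**Lemma 1.** *Let $A\subset[n]$.*

1. *For every $v\in V$, the Bell measurement on $A$, applied to $\rho_A(v)$, has outcome distributed as $Z_A(v)$.*
2. *There are states $\sigma_A(z)$, $z\in\mathbb F_q^{2|A|}$, such that $\rho_A(v)=\mathbb E\,\sigma_A(Z_A(v))$ for every $v\in V$.*

*Proof.* By (1), (2), and (3),
$$(W(w)\otimes I)|\Psi\rangle=\frac1{\sqrt{|N|}}\sum_{g\in N}\theta_{w,g}\,|\beta_{w+g}\rangle,\qquad|\theta_{w,g}|=1.\tag{6}$$
So measuring all pairs of $\Psi_w$ gives a uniform element of $w+N$, which is distributed as $w+G^{(1)}U_1$. Taking $w=v+G^{(2)}U_2$ and keeping the coordinates in $\bar A$ proves the first claim.

The state $\operatorname{Tr}_{\mathcal D[A^c]}\Psi_w$ depends only on $z=P_Aw$, because the other factors of $W(w)$ act on the traced system. Call it $\sigma_A(z)$. For $g\in N$, the operator $W(g)$ is a scalar on $\mathcal C$, so $\Psi_{w+g}=\Psi_w$. We may therefore replace $G^{(2)}U_2$ by $GU$ in the definition of $\rho_A(v)$, which proves the second claim. ∎

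### B. Equivalence of (A1)–(A5)

By Lemma 1, each view is obtained from the other by an operation that does not depend on $v$. Hence a decoder for either view gives a decoder for the other. Likewise, $\rho_A(v)=\rho_A(v')$ if and only if $Z_A(v)$ and $Z_A(v')$ have the same distribution. This proves (A2)⇔(A3).

The same equivalence for the splitting $(\emptyset,G)$ is (A2)⇔(A4). When $\dim N=n$, the system $\mathcal E$ is in the fixed pure state $|\overline{c_1}\rangle$, which anyone can prepare or discard. This gives (A3)⇔(A5). Finally, Proposition 1 gives (A1)⇔(A2). ∎

## VII. Proof of Theorem 1 for quantum secrets

### A. Bell measurement as teleportation

Assume (Q), and let $|\psi\rangle\in\mathcal C$ be a unit vector. By (1), $W(v)|\psi\rangle$ is an eigenvector of each $S(g)$ with eigenvalue $\omega^{\operatorname{tr}[v,g]}$. If $v\in N^\perp$, it therefore lies in $\mathcal C$. Otherwise $[v,g]$ takes every value in $\mathbb F_q$ as $g$ ranges over $N$, so some eigenvalue differs from $1$ and the vector is orthogonal to $\mathcal C$. Thus $L_m:=W(Fm)|_{\mathcal C}$ is a unitary on $\mathcal C$, and
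$$\Pi W(v)|\psi\rangle\doteq\begin{cases}L_m|\psi\rangle&\text{if }v\in Fm+N,\\0&\text{if }v\notin N^\perp.\end{cases}\tag{7}$$

The following lemma is Knill's teleportation step [14] in our notation. Its last assertion is the quantum one-time pad [15].

**Lemma 2.** *Assume (Q). Let $\mathcal D$ be in the state $W(e)|\psi\rangle$ with $e\in V$ and $|\psi\rangle\in\mathcal C$. Let $\mathcal D'\otimes\mathcal E$ be in the state $|\Psi\rangle$, where $\mathcal D'$ is a copy of $\mathcal D$. Then the Bell measurement on $\mathcal D\otimes\mathcal E$ has a uniform outcome $w\in e+N^\perp$. If $w\in e+Fm+N$, it leaves $\mathcal D'$ in the state $L_{-m}|\psi\rangle$. Moreover, every state $\rho$ on $\mathcal C$ satisfies*
$$q^{-x}\sum_mL_m\rho L_m^\dagger=\Pi/\dim\mathcal C.\tag{8}$$

*Proof.* Every vector $|\xi\rangle$ satisfies $\langle\Phi|_{\mathcal D\mathcal E}\,\big(|\xi\rangle_{\mathcal D}|\Phi\rangle_{\mathcal D'\mathcal E}\big)=q^{-n}|\xi\rangle_{\mathcal D'}$. So by (3), the outcome $w$ leaves on $\mathcal D'$ the unnormalized vector
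$$q^{-n}\sqrt{|N|}\;\Pi W(w)^\dagger W(e)|\psi\rangle\doteq q^{-n}\sqrt{|N|}\;\Pi W(e-w)|\psi\rangle .$$
Now (7) gives the first two claims. Averaging over the outcomes must return the original marginal of $\mathcal D'$, which is $\Pi/\dim\mathcal C$. This proves (8) for pure states, and hence for all states. ∎

### B. Equivalence of (A1) and (A6)

A linear map on the operators on $\mathcal C$ is determined by its action on one half of the maximally entangled state $|\Psi\rangle$. For the map $\rho\mapsto\Lambda_A(L_m\rho L_m^\dagger)$, this action gives $\rho_A(Fm)$. Together with Lemma 1, this shows that for every $A\subset[n]$,
$$\Lambda_A(L_m\rho L_m^\dagger)=\Lambda_A(\rho)\ \text{ for all }\rho\iff\rho_A(Fm)=\rho_A(0)\iff m\in K_A.\tag{9}$$

*Secrecy.* If $\Lambda_B$ is constant on states, then (9) gives $K_B=\mathbb F_q^x$. Conversely, let $K_B=\mathbb F_q^x$. Averaging the first equation of (9) over $m$ and using (8) gives $\Lambda_B(\rho)=\Lambda_B(\Pi/\dim\mathcal C)$ for every state $\rho$.

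*Correctness.* Suppose that $A$ has a decoder, and let $m\in K_A$. Applying the decoder to (9) gives $L_m\rho L_m^\dagger=\rho$ for all $\rho$, so $\Psi_{Fm}=\Psi_0$. Then $Fm\in N$ by (6), and $m=0$ by (Q).

Conversely, let $K_A=0$. The user prepares $|\Psi\rangle$ locally on $\mathcal D'\otimes\mathcal E$ and performs the Bell measurement on $A$. The other pairs are never used, so we may suppose that they are measured too. By Lemma 2 with $e=G^{(2)}U_2$, the full outcome $w$ lies in $Fm+\operatorname{Im}G$ for an $m$ such that $\mathcal D'$ holds $L_{-m}|\psi\rangle$. Since $K_A=0$, the observed part $P_Aw$ determines $m$. Applying $L_m$ then restores the secret $|\psi\rangle$, and mixed secrets follow by linearity. ∎

## VIII. Proof of Theorem 1 for SPIR

User secrecy is the same condition in all four protocols. For fixed $k$ and $Q$, correctness asks for a decoder of the view at $v=Q\vec m$, and server secrecy asks for equalities between such views. Lemma 1 transfers both properties in both directions, so (B1)⇔(B2). Conditions (B3) and (B4) are the same two special cases as in Section VI-B. Proposition 1 gives the assertion about the standard query. This completes the proof of Theorem 1. ∎

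**Remark 2.** The theorem also holds for the particular decoders prescribed in [1]. These discard $\mathcal E[A^c]$ and use measurement operators proportional to $\tau(z):=\operatorname{Tr}_{\mathcal E[A^c]}\sigma_A(z)$.

By (6), $\tau(z)$ is supported on the Bell vectors with labels in $z+P_AN$. The measured state is supported on those with labels in $P_Av+\operatorname{Im}P_AG$. So every possible outcome $z$ lies in the latter coset and identifies it. The coset determines $\rho_A(v)$, and hence this decoder can simulate any other. In the CQ setting, the same argument applies after dropping the fixed factor on $\mathcal E[A]$. This also recovers [1, Propositions 4–8].

## IX. Conclusion

We have derived the Hayashi–Song characterization from the Bell expansion (6) and the teleportation identity. The proof explains the form of the theorem. The symplectification appears because the $j$-th Bell measurement outputs coordinates $j$ and $n+j$. The matrices $G^{(1)}$ and $G^{(2)}$ play the same role because measurement turns a superposition over $\operatorname{Im}G^{(1)}$ into a random element of it. In every setting, decoding consists of Bell measurements and the classical decoder, followed by one Weyl correction when the secret is quantum.

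## Appendix: Construction of threshold MMSPs

The existence results [1, Theorems 2, 4, and 7] are proved there with towers of field extensions. They are not needed for Theorem 1, but they also have a short proof. We use a Reed–Solomon code and its dual, following the polynomial constructions of quantum SS and PIR in [6], [16]–[18].

**Theorem 2.** *Let $q>n\ge r>t>0$, $\mathfrak A=\{A:|A|\ge r\}$, and $\mathfrak B=\{B:|B|\le t\}$. Put $t':=\max(t,n-r)$. Under the assumption in each row below, there is an $(\bar{\mathfrak A},\bar{\mathfrak B})$-MMSP over $\mathbb F_q$ with independent columns, isotropic $\operatorname{Im}G^{(1)}$, and the listed numbers of columns. In the last row it satisfies (Q).*

| Setting | Assumption | $G^{(1)}$ | $G^{(2)}$ | $F$ |
|---|---|---|---|---|
| EA | $0\le y_1\le\min(n,2t)$ | $y_1$ | $2t-y_1$ | $2r-2t$ |
| CQ | $2r>n$ | $n$ | $\max(0,2t-n)$ | $2r-\max(n,2t)$ |
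| QQ | $2r>n$ | $n-r+t'$ | $r+t'-n$ | $2(r-t')$ |

The bound $y_1\le n$ is not written in [1, Theorem 7], but it is needed because an isotropic subspace has dimension at most $n$. As observed in [1], the condition $2r>n$ is necessary for quantum secrets, since two disjoint qualified sets could clone the secret.

*Proof.* Choose distinct nonzero $\alpha_1,\dots,\alpha_n\in\mathbb F_q$, and put $u_i:=\prod_{j\ne i}(\alpha_i-\alpha_j)^{-1}$. For $l\in\mathbb Z$, define
$$a_l:=(\alpha_1^l,\dots,\alpha_n^l,0,\dots,0)^T,\qquad b_l:=(0,\dots,0,u_1\alpha_1^l,\dots,u_n\alpha_n^l)^T.$$
The $a_l$ are mutually orthogonal, and so are the $b_l$. Comparing coefficients of $X^{n-1}$ in the Lagrange interpolation of $X^{k+l}$ gives
$$[a_k,b_l]=\sum_iu_i\alpha_i^{k+l}=0\qquad(0\le k+l\le n-2).\tag{10}$$

Call a family of $d$ consecutive $a_l$ and $d$ consecutive $b_l$ a *$d$-window*. For $|A|=d$, the Vandermonde determinant shows that $P_A$ maps a $d$-window to a basis of $\mathbb F_q^{2d}$. Hence rejection holds if the columns of $G$ contain a $t$-window. Acceptance and independence hold if the columns of $(G,F)$ form an $r$-window.

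For the first two rows, use the list $a_0,b_0,a_1,b_1,\dots$. Its first $n$ members are mutually orthogonal by (10). In the EA row, let $G^{(1)}$, $G$, and $(G,F)$ consist of the first $y_1$, $2t$, and $2r$ members, respectively. In the CQ row, take the first $n$, $\max(n,2t)$, and $2r$ members.

For the QQ row, note that $t'<r$ and take
$$\begin{aligned}
G^{(1)}&=(a_0,\dots,a_{t'-1},\ b_0,\dots,b_{n-r-1}),\\
G^{(2)}&=(b_{n-r-t'},\dots,b_{-1}),\\
F&=(a_{t'},\dots,a_{r-1},\ b_{n-r},\dots,b_{n-t'-1}),
\end{aligned}$$
omitting empty ranges. Then $G$ is a $t'$-window and $(G,F)$ is an $r$-window. By (10), every column of $(G^{(1)},F)$ lies in $N^\perp$. These columns are independent and their number is $n+r-t'=2n-\dim N$, so (Q) holds. ∎

## References

[1] M. Hayashi and S. Song, "Unified approach to secret sharing and symmetric private information retrieval with colluding servers in quantum systems," arXiv:2205.14622. Statement numbers refer to the arXiv version.

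[2] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[3] Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin, "Protecting data privacy in private information retrieval schemes," *J. Comput. Syst. Sci.*, vol. 60, 2000.

[4] S. Song and M. Hayashi, "Equivalence of non-perfect secret sharing and symmetric private information retrieval with general access structure," arXiv:2101.11194.

[5] R. Matsumoto, "Classical access structures of ramp secret sharing based on quantum stabilizer codes," arXiv:1811.05217.

[6] R. Matsumoto, "Message randomization and strong security in quantum stabilizer-based secret sharing for classical secrets," *Des. Codes Cryptogr.*, 2020; arXiv:1904.11114.

[7] V. Gheorghiu, S. Y. Looi, and R. B. Griffiths, "Location of quantum information in additive graph codes," arXiv:0912.2017.

[8] V. Gheorghiu, "Generalized semi-quantum secret sharing schemes," arXiv:1204.1072.

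[9] S. Ganguly, "Symplectic matroids, stabilizer codes, and quantum secret-sharing," arXiv:2611.27300.

[10] X. Song and R. Cao, "Arithmetic of qudit dimensions governs erasure correction on the Fano plane and stabilizer-state entanglement," arXiv:2610.18905.

[11] M. Allaix, Y. Lu, Y. Yao, T. Pllaha, C. Hollanti, and S. Jafar, "$N$-sum box: An abstraction for linear computation over many-to-one quantum networks," arXiv:2304.07561.

[12] Y. Lu and S. A. Jafar, "Quantum $X$-secure $T$-private information retrieval from MDS coded storage with unresponsive and Byzantine servers," arXiv:2311.07829.

[13] A. Montanaro, "Learning stabilizer states by Bell sampling," arXiv:1707.04012.

[14] E. Knill, "Scalable quantum computation in the presence of large detected-error rates," arXiv:quant-ph/0312190.

[15] A. Ambainis, M. Mosca, A. Tapp, and R. de Wolf, "Private quantum channels," *Proc. 41st FOCS*, 2000.

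[16] R. Cleve, D. Gottesman, and H.-K. Lo, "How to share a quantum secret," *Phys. Rev. Lett.*, vol. 83, 1999.

[17] T. Ogawa, A. Sasaki, M. Iwamoto, and H. Yamamoto, "Quantum secret sharing schemes and reversibility of quantum operations," *Phys. Rev. A*, vol. 72, 2005.

[18] M. Allaix, S. Song, L. Holzbaur, T. Pllaha, M. Hayashi, and C. Hollanti, "On the capacity of quantum private information retrieval from MDS-coded and colluding servers," arXiv:2106.14719.
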